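# The Fletcher–Reeves term and linear convergence of a projection method for monotone operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what the conjugate gradient term contributes to the Fletcher–Reeves type projection method of Abubakar, Muangchoo, Ibrahim, Abubakar and Rano. The operator is monotone and Lipschitz, and the solution is interior to the constraint set. Near the solution the Jacobian is Lipschitz, and at the solution it has positive definite symmetric part and satisfies a generic nonresonance condition. For each finite damping parameter $\mu>0$ we give a necessary and sufficient condition for linear convergence, uniformly over bounded sets of starting points. With relaxation factor $\eta$, such convergence holds for all these problems with symmetric Jacobian of condition number at most $\kappa>1$ if and only if
$$\kappa\le 2\eta\,\frac{\sqrt{1+\mu}+1}{\sqrt{1+\mu}-1}.$$
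Without the conjugate gradient term the threshold is $2\eta$. For the published parameters, the term raises it from $3.6$ to about $17.54$. We also give linear equations on which the method converges linearly from every point, but converges sublinearly from an open set once the term is deleted.

**Mathematics Subject Classification** 65K05 · 65H10 · 90C56 · 47H05

## 1 Introduction

Let $\vartheta:\mathbb R^n\to\mathbb R^n$ be monotone and let $B\subseteq\mathbb R^n$ be closed and convex. We consider the equation
$$\vartheta(w)=0,\qquad w\in B. \tag{1}$$

Many derivative-free methods for (1) combine a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [10]; see, for example, [4, 6, 7]. One of them is the MFRDF method of Abubakar et al. [1]. Its direction is the modified Fletcher–Reeves (FR) direction [3, 12], with the CG parameter damped by a constant $\mu$. Global convergence is proved in [1], without a rate.

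The usual analysis of these methods treats the CG term as a perturbation of $-\vartheta(w_k)$. The closest rate estimate that we know is that of Jin, Wang and Deng [5, proof of Theorem 4.2]. It concerns any direction that has sufficient descent and is bounded by a multiple of the residual. Under Lipschitz continuity and a local error bound, it gives a contraction factor $1-c(tt_1)^2$ for the squared distance to the solutions. Here $t$ is the line search constant and $t_1$ is a lower safeguard in the line search. The line search of [1], like that of [6], has $t_1=0$, so the factor is $1$. Moreover, adding a CG term orthogonal to the residual only worsens the constant $c$.

This leaves a natural question. Does the FR term provably do any good, and how should $\mu$ be chosen?

We answer it for interior solutions near which the Jacobian is Lipschitz. The Jacobian $A$ at the solution must have positive definite symmetric part and be nonresonant with the trial stepsizes (Conditions 2.1–2.3). We attach to $A$ an explicit number $m_A$, independent of $\mu$. For $0<\mu<\infty$, Theorem 2.8 shows that MFRDF converges uniformly linearly (Definition 2.4) if and only if
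$$m_A>m^*(\mu):=\frac{\sqrt{1+\mu}-1}{\sqrt{1+\mu}+1}.$$
For symmetric $A$ this gives the exact condition number threshold
$$\kappa^*(\eta,\mu):=\frac{2\eta}{m^*(\mu)}, \tag{2}$$
against $2\eta$ when the FR term is deleted. The threshold tends to infinity as $\mu\to0$. We know of no earlier result in which a CG term is shown to change the type of convergence of a hyperplane projection method for the better.

The reason is as follows. An iteration makes little progress when the separating hyperplane passes close to the iterate. During a sequence of such iterations, the FR term makes the separation margin follow, to first order, the recurrence of Polyak's heavy-ball method [9] with momentum $1/(1+\mu)$. If this recurrence oscillates, the margin cannot stay small and positive for long. The distinction between underdamped and overdamped momentum is familiar in optimization [8], and we use a standard discrete Sturm argument [2]. What is new is that this recurrence governs the line search, and that its nonlinear remainder has a favourable sign.

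Section 2 recalls the algorithm and proves the criterion. Section 3 gives examples with sublinear runs, and Section 4 concludes.

**Notation.** The norm is Euclidean and $P_B$ is the projection onto $B$. We write $\vartheta_k=\vartheta(w_k)$, and $\Pi_k$ is the orthogonal projector onto $\vartheta_k^\perp$.

## 2 Algorithm and convergence analysis

The direction of [1] can be written as
$$d_k=-\vartheta_k+p_k,\qquad p_0=0,\qquad p_k=\beta_k\Pi_kd_{k-1},\qquad \beta_k=\frac{\|\vartheta_k\|^2}{\mu\|\vartheta_k\|\|d_{k-1}\|+\|\vartheta_{k-1}\|^2}. \tag{3}$$
In [1] one has $\mu>1$. We allow $\mu\in(0,\infty]$, where $\mu=\infty$ means $p_k\equiv0$. Put
$$\theta=\frac1{1+\mu}\in[0,1),\qquad m^*=\frac{1-\sqrt\theta}{1+\sqrt\theta}.$$
This agrees with $m^*(\mu)$ above, and $m^*=1$ for $\mu=\infty$.

**Algorithm 1: MFRDF [1], with zero tolerance**

**Input.** $w_0\in B$, $\varpi>0$, $0<\eta<2$, $0<\rho<1$, $t>0$ and $\mu\in(0,\infty]$. Set $k=0$.

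**Step 1.** Stop if $\vartheta_k=0$. Otherwise compute $d_k$ from (3).

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\mathcal A:=\{\varpi\rho^i:i\ge0\}$ such that
$$-\vartheta(w_k+\alpha d_k)^Td_k\ge t\alpha\|\vartheta(w_k+\alpha d_k)\|\,\|d_k\|^2, \tag{4}$$
and put $\varphi_k=w_k+\alpha_kd_k$.

**Step 3.** Stop if $\vartheta(\varphi_k)=0$. Otherwise put
$$w_{k+1}=P_B[w_k-\eta\gamma_k\vartheta(\varphi_k)],\qquad \gamma_k=\frac{\vartheta(\varphi_k)^T(w_k-\varphi_k)}{\|\vartheta(\varphi_k)\|^2}, \tag{5}$$
increase $k$ and return to Step 1.

The following conditions are assumed throughout this section.

**Condition 2.1** The set $B$ is closed and convex. The map $\vartheta$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

**Condition 2.2** There is a zero $\tilde w$ of $\vartheta$ in the interior of $B$, near which $\vartheta$ has a Lipschitz continuous Jacobian. With $A=\vartheta'(\tilde w)$, the matrix $S=(A+A^T)/2$ is positive definite.

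**Condition 2.3** No number $1/\alpha$ with $\alpha\in\mathcal A$ is an eigenvalue of $A$ or of $S$.

For a given problem, Condition 2.3 excludes only countably many values of $\varpi$. The zero set of $\vartheta$ is convex and $\tilde w$ is isolated in it, so $\tilde w$ is the only zero. We translate so that $\tilde w=0$. If a run stops, all later iterates are taken to be $0$.

**Definition 2.4** Algorithm 1 *converges uniformly linearly* if for every $R>0$ there are $C>0$ and $\tau<1$ such that
$$\|w_k\|\le C\tau^k\|w_0\|\qquad\text{for all }k\ge0\text{ and all }w_0\in B\text{ with }\|w_0\|\le R.$$

Define the *margin* $s_k$ and the distance $\delta_k$ from $w_k$ to the separating hyperplane by
$$s_k=-\vartheta(\varphi_k)^Td_k,\qquad \delta_k=\frac{\alpha_ks_k}{\|\vartheta(\varphi_k)\|}.$$
Near the solution, and when $p_k$ is negligible, the margin vanishes for the stepsizes and residual directions in the compact set
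$$\mathcal C=\{(\alpha,v):\ \alpha\in\mathcal A,\ \|v\|=1,\ \alpha v^TSv=1\}.$$
For $(\alpha,v)\in\mathcal C$, put $g=v-\alpha Av$ and $h=v-\alpha Sv$. Both vectors are orthogonal to $v$, and both are nonzero by Condition 2.3. Define
$$m(\alpha,v)=2\eta\alpha\,\frac{h^TAg}{\|g\|^2},\qquad m_A=\min_{\mathcal C}m, \tag{6}$$
with $m_A=+\infty$ if $\mathcal C$ is empty.

The first lemma collects standard estimates; compare [1, Section 2].

**Lemma 2.5** *Let $D=\sqrt{1+\mu^{-2}}$. At every completed iteration:*

*(a) $p_k\perp\vartheta_k$, $\|p_k\|\le\|\vartheta_k\|/\mu$ and $\|\vartheta_k\|\le\|d_k\|\le D\|\vartheta_k\|$.*

*(b) $s_k>0$, $\|w_{k+1}-w_k\|\le\eta\delta_k$ and $\|w_{k+1}\|^2\le\|w_k\|^2-\eta(2-\eta)\delta_k^2$.*

*(c) For each $R>0$ there is $c_R>0$ such that $\|w_k\|\le R$ implies*
$$\alpha_k\ge c_R,\qquad \|\vartheta_k\|\ge c_R\|w_k\|,\qquad \delta_k\ge c_R\|w_k\|^2.$$

*Proof* Part (a) follows from (3).

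By (4), $s_k>0$. Monotonicity gives $\vartheta(\varphi_k)^T\varphi_k\ge0$, hence $\vartheta(\varphi_k)^Tw_k\ge\alpha_ks_k$. Since $\gamma_k\|\vartheta(\varphi_k)\|=\delta_k$ and $P_B$ is nonexpansive, (b) follows by expanding the square in (5).

If a trial step $\alpha'$ is rejected, then
$$\|\vartheta_k\|^2-L\alpha'\|d_k\|^2\le-\vartheta(w_k+\alpha'd_k)^Td_k<t\alpha'(1+\varpi LD)LR\|d_k\|^2 .$$
With (a), this bounds $\alpha'$ from below, and hence also $\alpha_k$. The bound on $\|\vartheta_k\|$ follows from the invertibility of $A$, the uniqueness of the zero and compactness. Finally, (4) gives $\delta_k\ge t\alpha_k^2\|d_k\|^2$. □

The next lemma is the main step. Its limits are taken along a sequence of pairs, each consisting of a run and an index $k$.

**Lemma 2.6** *Let $(\alpha,v)\in\mathcal C$ and $a=(1-\theta)m(\alpha,v)$. Suppose that*
$$w_k\to0,\qquad \vartheta_k/\|\vartheta_k\|\to v,\qquad p_k/\|\vartheta_k\|\to0. \tag{7}$$
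*Write $\hat s_i=-\vartheta(w_i+\alpha d_i)^Td_i$, whether or not $\alpha$ is accepted at iteration $i$.*

*(a) If $\alpha_k=\alpha$, then (7) also holds at $k+1$, and*
$$\|w_{k+1}-w_k\|=o(\|w_k\|),\qquad \|p_{k+1}\|=O(\|p_k\|+s_k/\|\vartheta_k\|).$$
*If in addition $p_k=0$, then $\hat s_{k+1}=(1-a+o(1))s_k$.*

*(b) If $\alpha_k=\alpha_{k+1}=\alpha$, then*
$$\hat s_{k+2}=(1+\theta-a)s_{k+1}-\theta s_k-\alpha\theta(1+\theta)(1-\theta)^2\,p_k^TSp_k+o(s_k+s_{k+1}+\|p_k\|^2). \tag{8}$$

*Proof* Put $f=\|\vartheta_k\|$ and $m=m(\alpha,v)$, and rescale:
$$G(x)=\vartheta(fx)/f,\qquad x_i=w_{k+i}/f,\qquad q_i=p_{k+i}/f,\qquad \sigma_i=\hat s_{k+i}/f^2.$$
Then $\sigma_i=\Phi(x_i,q_i)$, where
$$\Phi(x,q)=G\big(x-\alpha G(x)+\alpha q\big)^T\big(G(x)-q\big).$$
On bounded sets, the map $x\mapsto G(x)-Ax$, its derivative and the Lipschitz constant of its derivative are all $O(f)$. The same is therefore true of $\Phi-\Phi_0$, where
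$$\Phi_0(x,q)=(Ax)^T(Ax-q)-\alpha(Ax-q)^TS(Ax-q).$$
By (7), $(x_0,q_0)\to(A^{-1}v,0)$. At this point
$$\Phi_0=0,\qquad \nabla_x\Phi_0=2A^Th,\qquad \nabla_q\Phi_0=v-2h. \tag{9}$$

Suppose that $\alpha_k=\alpha$. Then $0<\sigma_0\to0$ and $\vartheta(\varphi_k)/f\to g\ne0$. The projection in (5) is eventually inactive, because $0$ is interior to $B$. Hence
$$x_1-x_0=\sigma_0u+o(\sigma_0),\qquad u:=-\eta\alpha g/\|g\|^2. \tag{10}$$
Since $\Pi_{k+1}\vartheta_{k+1}=0$, formula (3) gives
$$p_{k+1}=\beta_{k+1}\Pi_{k+1}(p_k+\vartheta_{k+1}-\vartheta_k). \tag{11}$$
We have $\|d_k\|/f=\sqrt{1+\|q_0\|^2}$, so $\beta_{k+1}=\theta+O(\sigma_0+\|q_0\|^2)$. Also $\Pi_kq_0=q_0$, so $\Pi_{k+1}q_0=q_0+O(\sigma_0\|q_0\|)$. With $\Pi=I-vv^T$, we obtain
$$q_1=\theta q_0+\theta\sigma_0\Pi Au+o(\sigma_0)+O(\|q_0\|^3). \tag{12}$$
This proves the first sentence of (a). In case (b), the expansions (10) and (12) can therefore be applied to the next iteration too.

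Since $h\perp v$, definition (6) gives
$$(2A^Th)^Tu=-m,\qquad (v-2h)^T\Pi Au=m.$$
The gradient of $\Phi$ converges to (9) along all the segments used below. The mean value theorem, applied between $(x_0,\theta q_0)$ and $(x_1,q_1)$, yields
$$\sigma_1=\Phi(x_0,\theta q_0)-a\sigma_0+o(\sigma_0)+O(\|q_0\|^3). \tag{13}$$
For $q_0=0$ this completes (a).

In case (b), apply the mean value theorem between $(x_0,\theta^2q_0)$ and $(x_2,q_2)$ to get
$$\sigma_2=\Phi(x_0,\theta^2q_0)-m(\sigma_0+\sigma_1)+m(\theta^2\sigma_0+\theta\sigma_1)+o(\sigma_0+\sigma_1)+O(\|q_0\|^3).$$
Subtract $1+\theta$ times (13) and add $\theta\sigma_0=\theta\Phi(x_0,q_0)$. The terms in $m\sigma_0$ cancel, leaving
$$\sigma_2-(1+\theta)\sigma_1+\theta\sigma_0=-a\sigma_1+J+o(\sigma_0+\sigma_1+\|q_0\|^2),$$
where
$$J=\Phi(x_0,\theta^2q_0)-(1+\theta)\Phi(x_0,\theta q_0)+\theta\Phi(x_0,q_0).$$
This combination vanishes on functions that are affine in $q$. Hence $\Phi-\Phi_0$ contributes $O(f\|q_0\|^2)$ to $J$, while $\Phi_0$ contributes
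$$-\alpha\big(\theta^4-(1+\theta)\theta^2+\theta\big)q_0^TSq_0=-\alpha\theta(1+\theta)(1-\theta)^2q_0^TSq_0.$$
Multiplying by $f^2$ gives (8). □

The sign of the quadratic term in (8) matters, because $\|p_k\|^2$ may be much larger than $s_k$. We also note that
$$m>m^*\iff 1+\theta-(1-\theta)m<2\sqrt\theta. \tag{14}$$

**Lemma 2.7** *Suppose that $m_A>m^*$. Then there is an integer $N$ with the following property. In any run, if $\|w_k\|\le1/N$ and iterations $k,\dots,k+N$ are completed, then $\delta_i>\|w_i\|/N^2$ for at least one of them.*

*Proof* If $\mu<\infty$ and $\mathcal C\neq\emptyset$, use (14) to fix an integer $M\ge3$ and $\theta'\in(0,\theta)$ such that
$$1+\theta-(1-\theta)m_A<2\sqrt{\theta'}\cos(\pi/M). \tag{15}$$
Otherwise take $M=3$.

Suppose that the lemma is false. Then for every $N$ there are a run and an index $k$ with $\|w_k\|\le1/N$ and $\delta_i\le\|w_i\|/N^2$ for $k\le i\le k+N$. Put $f=\|\vartheta_k\|$ and let $N\to\infty$.

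By Lemma 2.5, $\|\vartheta_i-\vartheta_k\|=O(f/N)$ uniformly on this block. Since $\|d_i\|\ge\|\vartheta_i\|$, it follows that $\beta_{i+1}\le\theta+o(1)\le(1+\theta)/2$. Then (11) and Lemma 2.5(a) give
$$\|p_i\|\le\Big(\frac{1+\theta}2\Big)^{i-k}\frac f\mu+O(f/N).$$
Thus $p_i=o(f)$ on the last $M+1$ iterations, which we label $l,\dots,l+M$.

By Lemma 2.5(c), only finitely many stepsizes can occur. Pass to a subsequence along which $\vartheta_k/f\to v$ and $\alpha_l,\dots,\alpha_{l+M}$ do not depend on $N$. For these indices,
$$s_i/f^2\to1-\alpha_iv^TSv,\qquad s_i=\delta_i\|\vartheta(\varphi_i)\|/\alpha_i=o(f^2).$$
So all these stepsizes equal $\alpha=1/(v^TSv)$, and $(\alpha,v)\in\mathcal C$. If $\mathcal C$ is empty, this is already a contradiction. Otherwise Lemma 2.6 applies.

If $\mu=\infty$, part (a) of that lemma gives $s_{l+1}=(1-m(\alpha,v)+o(1))s_l<0$, which is impossible.

Let $\mu<\infty$. In (8), the negative definite term absorbs the error $o(\|p_k\|^2)$. The strict inequalities (15) and $\theta'<\theta$ absorb the other errors. Hence, for large $N$, the positive numbers $y_j=s_{l+j}/(\theta')^{j/2}$ satisfy
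$$y_{j+1}+y_{j-1}-2\cos(\pi/M)\,y_j\le0,\qquad 1\le j\le M-1.$$
Multiply by $\sin(j\pi/M)>0$ and sum over $j$. All interior terms cancel, leaving $\sin(\pi/M)(y_0+y_M)\le0$. This is a contradiction. □

**Theorem 2.8** *Let Conditions 2.1–2.3 hold.*

*(i) For $0<\mu<\infty$, Algorithm 1 converges uniformly linearly if and only if $m_A>m^*(\mu)$.*

*(ii) For $\mu=\infty$, it converges uniformly linearly if $m_A>1$, and does not if $m_A<1$.*

*Proof* *Sufficiency.* Let $\|w_0\|\le R$, take $N$ from Lemma 2.7, and put $\varepsilon=\min\{c_R/N,1/N^2\}$. If $\|w_k\|>1/N$, then $\delta_k\ge\varepsilon\|w_k\|$ by Lemma 2.5(c). Together with Lemma 2.7, this shows that any $N+1$ consecutive completed iterations include one with $\delta_i\ge\varepsilon\|w_i\|$. By Lemma 2.5(b), the norms $\|w_k\|$ are nonincreasing and
$$\|w_{k+N+1}\|^2\le\big(1-\eta(2-\eta)\varepsilon^2\big)\|w_k\|^2\qquad(k\ge0).$$
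This gives uniform linear convergence.

*Necessity.* Take $(\alpha,v)\in\mathcal C$ with $m=m(\alpha,v)\le m^*$, and with $m<1$ if $\mu=\infty$. Put $a=(1-\theta)m$ and define
$$\zeta_0=1,\qquad \zeta_1=1-a,\qquad \zeta_{k+1}=(1+\theta-a)\zeta_k-\theta\zeta_{k-1}.$$
Every $\zeta_k$ is positive. Indeed, for $\theta=0$ we have $\zeta_k=(1-m)^k$. For $\theta>0$ we have $a\le(1-\sqrt\theta)^2$, so $\zeta_1\ge\sqrt\theta$, and induction gives $\zeta_{k+1}\ge\sqrt\theta\,\zeta_k$.

Let $v_j$ be the normalization of $v+h/j$. Since $h\ne0$, the numbers $\varepsilon_j=1-\alpha v_j^TSv_j$ are positive for large $j$ and tend to $0$. Put $f=\varepsilon_j^2$. By the inverse function theorem, there is $w_0\in B$ near $0$ with $\vartheta(w_0)=fv_j$. We claim that for each fixed $k$, as $j\to\infty$, the limits (7) hold and
$$\alpha_k=\alpha,\qquad s_k=(\zeta_k+o(1))\varepsilon_jf^2,\qquad p_k=O(\varepsilon_jf). \tag{16}$$

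For $k=0$ we have $p_0=0$ and $\hat s_0=(\varepsilon_j+O(f))f^2$. Suppose that the claim holds before iteration $k$. Lemma 2.6 then gives (7), the bound on $p_k$, and $\hat s_k=(\zeta_k+o(1))\varepsilon_jf^2$. Here we use that the earlier terms $\|p_i\|^2$ are $O(\varepsilon_j^2f^2)$.

It remains to see, for $k=0$ and in the induction step, that the line search selects $\alpha$. The right side of (4) is $O(f^3)=o(\varepsilon_jf^2)$, so $\alpha$ satisfies (4). For each of the finitely many larger trial steps $\alpha'$, the left side of (4) divided by $f^2$ tends to $1-\alpha'/\alpha<0$. These steps are rejected, and (16) follows.

By Lemma 2.6(a), $\|w_k\|/\|w_0\|\to1$ as $j\to\infty$, for every fixed $k$. This contradicts Definition 2.4. □

In particular, if $0<m_A<1$, the admissible damping parameters are exactly
$$0<\mu<\frac{4m_A}{(1-m_A)^2}.$$
Every finite $\mu$ works if $m_A\ge1$, and none works if $m_A\le0$.

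For symmetric Jacobians, $m_A$ can be read off from the spectrum.

**Corollary 2.9** *Let Conditions 2.1–2.3 hold with $A$ symmetric. Let $\lambda_+(\alpha)$ be the smallest eigenvalue of $A$ above $1/\alpha$. Then*
$$m_A=2\eta\min\big\{\alpha\lambda_{\min}+\alpha\lambda_+(\alpha)-1:\ \alpha\in\mathcal A,\ \lambda_{\min}<1/\alpha<\lambda_{\max}\big\}. \tag{17}$$
*Moreover, fix the parameters of Algorithm 1, with $\mu\in(0,\infty]$, and let $\kappa>1$. The algorithm converges uniformly linearly on every such problem with $\lambda_{\max}/\lambda_{\min}\le\kappa$ if and only if $\kappa\le\kappa^*(\eta,\mu)$.*

*Proof* Here $h=g$. In an orthonormal eigenbasis put $\pi_i=g_i^2/\|g\|^2$, so that $m=2\eta\alpha\sum_i\pi_i\lambda_i$. As $v$ ranges over the unit vectors with $\alpha v^TAv=1$, the vector $\pi$ ranges over all probability vectors with
$$\sum_i\frac{\pi_i}{1-\alpha\lambda_i}=0.$$
Each vertex of this polytope is supported on two eigenvalues $\lambda<1/\alpha<\lambda'$, with weights proportional to $1-\alpha\lambda$ and $\alpha\lambda'-1$. At this vertex $m=2\eta(\alpha\lambda+\alpha\lambda'-1)$. Minimizing gives (17).

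Each number in braces in (17) exceeds $\alpha\lambda_{\min}$, which exceeds $1/\kappa$. Thus $m_A>2\eta/\kappa\ge m^*$ whenever $\kappa\le\kappa^*$.

Conversely, let $\kappa>\kappa^*$. Take $B=\mathbb R^2$ and $\vartheta(w)=\varpi^{-1}(1+\varepsilon)\operatorname{diag}(1,1/\kappa)\,w$. For small $\varepsilon>0$, Condition 2.3 holds and
$$m_A=2\eta\big(\varepsilon+(1+\varepsilon)/\kappa\big)<m^*.$$
Both assertions now follow from Theorem 2.8. □

Since $\kappa^*=2\eta(\sqrt{1+\mu}+1)^2/\mu>8\eta/\mu$, the choice $\mu\le8\eta/\kappa$ is sufficient in Corollary 2.9. The restriction $\mu>1$ in [1] keeps $\kappa^*$ below $12+8\sqrt2\approx23.3$.

**Remark 2.10** The threshold is nearly attained by matrices with closely spaced eigenvalues. In Corollary 2.9, suppose that $\lambda_{\max}>1/\varpi$, that $\kappa=\lambda_{\max}/\lambda_{\min}>1/\rho$, and that consecutive eigenvalues differ by at most $\varepsilon\lambda_{\max}$. Some $\alpha\in\mathcal A$ satisfies $\rho\lambda_{\max}\le1/\alpha<\lambda_{\max}$, so (17) gives $m_A\le2\eta(1/\kappa+\varepsilon)/\rho$. Uniform linear convergence therefore fails once $1/\kappa+\varepsilon<\rho/\kappa^*$.

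**Remark 2.11** Lemmas 2.6 and 2.7 use the line search only through $\alpha_k\in\mathcal A$, $s_k>0$ and a lower bound on $\alpha_k$. That lower bound is uniform for $t\in(0,1]$. The same is true if the factor $\|\vartheta(w_k+\alpha d_k)\|$ in (4) is replaced by $1$, as in [11], or is clipped to a fixed interval, as in [5]. Hence, under Conditions 2.1–2.3 and $m_A>m^*$, all these line searches give a local linear rate that is independent of $t\in(0,1]$. The factor in [5] tends to $1$ as $t\to0$.

## 3 Examples of monotone operator equations

Table 1 lists the threshold for the relaxation factor used in [1]. It is computed from (2); this section reports no numerical experiments.

**Table 1** The threshold $\kappa^*$ for $\eta=1.8$

| $\mu$ | $\infty$ (no FR term) | $3$ | $1.3$ (used in [1]) | $0.21$ | $0.0201$ |
|---|---|---|---|---|---|
| $\kappa^*$ | $3.6$ | $10.8$ | $17.53\ldots$ | $75.6$ | $723.6$ |

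Failure of uniform linear convergence does not by itself produce a run that converges sublinearly. We now construct such runs. Take $\varpi=1$, $B=\mathbb R^2$ and
$$\vartheta(w)=A_\varepsilon w,\qquad A_\varepsilon=\operatorname{diag}\big(1+(1-b)\varepsilon^2,\ b\big),\qquad 0<b\le\tfrac12. \tag{18}$$
Other values of $\varpi$ are obtained by dividing $A_\varepsilon$ by $\varpi$. For small $\varepsilon>0$, Conditions 2.1–2.3 hold, and the condition number tends to $1/b$ as $\varepsilon\to0$.

Assume that $r:=1-\eta\rho\ne0$. Put
$$Y=\frac1r\Big(1-\frac{\eta\rho b(1-\rho b)}{1-\rho}\Big),\qquad E=\frac{r(1-Y)}{1+\mu|r|},\qquad \bar\xi=|Y|-1,\qquad \bar e=E\operatorname{sgn}Y,$$
with $E=0$ if $\mu=\infty$.

**Lemma 3.1** *Suppose that $\bar\xi>0$ and that some $K>0$ satisfies*
$$b(1+K)^2\le1,\qquad 2\eta b(1+K)(K+\theta)<K(1-\theta),\qquad -\tfrac25\bar\xi<\bar e<K\bar\xi. \tag{19}$$
*Then, for every sufficiently small $\varepsilon>0$ and every $t>0$, there is a nonempty open set of starting points from which Algorithm 1, applied to (18), satisfies*
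$$\|w_k\|\ge C_1e^{-C_2\sqrt k}\qquad(k\ge0). \tag{20}$$
*The positive constants $C_1,C_2$ may depend on the run.*

*Proof* *The two steps.* Describe the state by $(z,y,e)$, where
$$\vartheta_k=z(1,\varepsilon y),\qquad p_k=ze(\varepsilon^2y,-\varepsilon),\qquad d_k=-z\big(1-\varepsilon^2ye,\ \varepsilon(y+e)\big).$$
Reflection in the first axis changes $(y,e)$ to $(-y,-e)$ and commutes with the algorithm. Put
$$c=\frac b{1-b}\le1,\qquad H=y^2-1+2ye-ce^2.$$

For the stepsize $1$, substitution gives
$$\vartheta(\varphi_k)=z\big(O(\varepsilon^2),\ \varepsilon(1-b)(y-ce)\big),\qquad s_k=z^2\varepsilon^2(1-b)\big(H+O(\varepsilon^2)\big).$$
By (5) and (3), up to errors $O(\varepsilon^2)$, the next state is
$$z^+/z=1,\qquad y^+=y-\Delta,\qquad e^+=\theta(e+\Delta),\qquad \Delta:=\frac{\eta bH}{y-ce}. \tag{21}$$
The exact expressions are smooth in $(\varepsilon^2,y,e)$. So the errors are $O(\varepsilon^2)$ together with their first derivatives, on compact sets where $y-ce>0$. At $(y,e)=(1,0)$ the margin is exactly zero, and the exact update formulas leave the state unchanged.

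For the stepsize $\rho$, the same substitution gives $s_k=z^2(1-\rho+O(\varepsilon^2))$. Near $(1,0)$ the next state is
$$z^+/z=r+O(\varepsilon^2),\qquad (y^+,e^+)=(Y,E)+O(\varepsilon^2+|y-1|+|e|). \tag{22}$$

*An invariant region.* Write $\xi=y-1$ and let
$$\Omega=\{(\xi,e):\ 0<\xi\le2\bar\xi,\ -\tfrac25\xi\le e\le K\xi\}.$$
The first inequality in (19) says that $c(2K+K^2)\le1$. On $\Omega$ it follows that $y-ce\ge1$, and that
$$H-2(\xi+e)=\xi^2+2\xi e-ce^2\ge0,$$
$$2(\xi+e)(y-ce)-H=\xi^2-2c\xi e-ce^2\ge0.$$
Consequently, for some $c_0>0$,
$$c_0\xi\le\Delta\le2\eta b(\xi+e)\le\nu\xi,\qquad \nu:=2\eta b(1+K).$$
The second inequality in (19) gives $\nu<1$ and $K':=\theta(K+\nu)/(1-\nu)<K$. The map (21) therefore satisfies
$$(1-\nu)\xi\le\xi^+\le(1-c_0)\xi,\qquad -\tfrac25\theta\,\xi^+\le e^+\le K'\xi^+.$$

The errors in (21) and in the margin vanish at $(\xi,e)=(0,0)$, so they are $O(\varepsilon^2\xi)$ on $\Omega$. Thus, for small $\varepsilon$, the exact unit step maps $\Omega$ into itself, with $\tau_1\xi\le\xi^+\le\tau_2\xi$ for fixed $0<\tau_1<\tau_2<1$. Any number of consecutive unit steps in $\Omega$ multiplies $z$ by $1+O(\varepsilon^2)$.

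*The cycles.* Fix a small $\varepsilon$. On $\Omega$, the two sides of (4) for the unit step are comparable to $z^2\xi$ and $|z|^3$, respectively. So there are $0<c_1<c_2$ such that this step is accepted if $\xi\ge c_2|z|$ and rejected if $\xi<c_1|z|$.

Start in $U=\Omega\cap\{\xi\ge\bar\xi/2\}$ with $|z|$ small. The algorithm takes unit steps until one is rejected. This happens because $\xi$ decreases geometrically while $z$ hardly changes. At that moment $\xi<c_2|z|$, and the step $\rho$ is accepted. By (19), the point $(\bar\xi,\bar e)$ is interior to $U$. So by (22) the new state lies in $U$, after a reflection if necessary.

This cycle repeats forever. Each cycle multiplies $|z|$ by a factor between $|r|/2$ and $(1+|r|)/2<1$. A cycle that starts at $z$ and contains $\ell$ unit steps satisfies $\tau_1^\ell\bar\xi/2<2c_2|z|$. The $i$th cycle therefore has length at least a fixed positive multiple of $i$, and $k$ iterations contain only $O(\sqrt k)$ cycles. Since $\|w_k\|$ is comparable to $|z|$, this proves (20).

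Initially $e=0$. The conditions $\bar\xi/2<y-1<\bar\xi$, with $|z|$ small and nonzero, define the required open set. □

**Theorem 3.2** *The conclusion of Lemma 3.1 holds in each of the following cases.*

*(i) $\mu<\infty$, $\frac35\le\eta\rho<1$, $\kappa^*\ge\max\{2,\rho/(1-\rho)\}$ and $b<1/\kappa^*$.*

*(ii) $\eta=1.8$, $\rho=0.8$, $\mu=\infty$, and either $\frac14<b<\frac1{3.6}$ or $b<\frac1{12}$.*

*(iii) $\eta=1.8$, $\rho=0.8$, $\mu=1.3$ and $b=\frac1{21}$.*

*Proof* We use the identity
$$Y-1=\frac{\eta\rho(1-b)(1-\rho-\rho b)}{r(1-\rho)}.$$

(i) Here $0<r\le\frac25$ and $b<(1-\rho)/\rho$. Hence $Y>1$ and $\bar e=-r\bar\xi/(1+\mu r)\in(-\frac25\bar\xi,0)$. Take $K=\sqrt\theta$. The second inequality in (19) is then exactly $2\eta b<m^*$. The first follows from $b(1+\sqrt\theta)^2<(1-\theta)/(2\eta)<1$.

(ii) Here $r=-0.44$ and $\theta=\bar e=0$. In the first range $Y>1$. In the second, $7.2b(1-0.8b)<0.56$, so $Y<-1$. In both ranges $2\eta b<1$, so every small $K>0$ satisfies (19).

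(iii) Here $\theta=10/23$, $0.523<\bar\xi<0.524$ and $0.706<\bar e<0.707$. Take $K=1.4$. Then $b(1+K)^2<0.28$ and $K\bar\xi>0.732$. Finally,
$$2\eta b(1+K)(K+\theta)<0.755<0.791<K(1-\theta).\qquad\square$$

In case (i), the threshold $\kappa^*$ is exact for individual runs as well. In the class of Corollary 2.9, every run converges linearly up to $\kappa^*$, and sublinear runs appear immediately beyond it. This case includes $\eta=1$, $\rho=0.8$ and every $\mu\le8$.

Case (ii) isolates the effect of the FR term at the parameters of [1]. Let $1/b$ lie in $(3.6,4)$ or $(12,17.5)$, and let $\varepsilon$ be small. By Corollary 2.9, MFRDF with $\mu=1.3$ converges linearly on (18) from every starting point. With the FR term deleted, it converges sublinearly from an open set. The same contrast holds for every $b<1/12$ if $\mu<8\eta b$.

## 4 Conclusion

Under Conditions 2.1–2.3, and for finite $\mu$, MFRDF converges uniformly linearly exactly when the heavy-ball recurrence for its margin is underdamped at every point of $\mathcal C$. For symmetric Jacobians, the FR term multiplies the admissible condition number by $(\sqrt{1+\mu}+1)^2/\mu$. This supports taking $\mu$ of order $1/\kappa$ on ill-conditioned problems, below the range allowed in [1]. The result concerns whether the rate is linear; we have not optimized its value.

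Solutions on the boundary of $B$ and resonant Jacobians are not covered. At the parameters of [1], the uniform threshold is exactly $\kappa^*\approx17.54$. For the first appearance of an individual sublinear run, we have shown only that it lies between $\kappa^*$ and $21$.
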